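\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Arn}{\operatorname{Arn}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\err}{\bm{\varepsilon}}

\title{Sharp Near-Optimality of the Arnoldi Approximation\\ of a Non-Hermitian Matrix Square Root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Arnoldi process approximates $M^{1/2}\bm b$ by one particular vector of a Krylov space. We determine how much worse this vector can be than the best one in that space. Let $M$ be any complex matrix, possibly non-normal, whose Hermitian part is positive definite. In exact arithmetic, the Euclidean error at every step is at most $\chi(M)=\max_{\bm x\ne\bm0}\|\bm x\|\|M\bm x\|/|\bm x^*M\bm x|$ times the smallest possible error. There are examples that approach this constant as the number of steps grows. The bound also holds for the logarithm, and for $M^\alpha\bm b$ at step $k$ whenever $-1<\alpha<k$. For Hermitian matrices, $\chi(M)$ is the constant obtained by Chen and Persson for Stieltjes functions. We show that their Euclidean bound extends to real non-symmetric positive-definite problems, but that for general Stieltjes functions it fails for complex matrices arbitrarily close to the identity. The proof for powers moves the error integral onto a shortest path in a conformal metric, along which no cancellation occurs. It also yields computable two-sided error bounds, a lower bound for every polynomial Krylov approximation of $M^{1/2}\bm b$ in terms of the error for $M\bm x=\bm b$, and near-optimality of the harmonic and extended Arnoldi methods.
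\end{abstract}

\section{Introduction}
We call a matrix $M\in\mathbb C^{n\times n}$ positive-definite if $\re(\bm x^*M\bm x)>0$ for all $\bm x\neq\bm 0$; it need not be Hermitian. Such a matrix has a principal square root $M^{1/2}$, as well as principal powers $M^\alpha$ and a principal logarithm \cite{Higham}. Their actions on a vector are needed in stochastic simulation, fractional diffusion and Gaussian process computations \cite{survey}.

For large $n$ these matrices are too expensive to form. The standard alternative is the Arnoldi process, which uses $k$ products with $M$ to select an approximation $\Arn_k(f;M,\bm b)$ to $f(M)\bm b$ from the Krylov space $\mathcal K_k(M,\bm b)$. Every competing polynomial method selects from the same space. A basic question is therefore whether
\begin{equation}\label{eq:question}
\|f(M)\bm b-\Arn_k(f;M,\bm b)\|\le C\min_{\bm x\in\mathcal K_k(M,\bm b)}\|f(M)\bm b-\bm x\|
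\end{equation}
holds with $C$ independent of $k$ and $\bm b$. This property is called near instance optimality \cite{Amsel}.

The classical analyses compare the error with uniform polynomial approximation on a set containing the field of values \cite{Saad,BR}. They do not reflect the distribution of the eigenvalues or the choice of $\bm b$. Error formulas based on divided differences \cite{EE} and on integrals \cite{FGS1} lead to computable estimates \cite{AEEG,FS} and to comparisons with linear systems \cite{CGMM}. Along these lines, Adler, Hu, Pan and Xue \cite{AHPX} bound the error for the square root of a non-Hermitian positive-definite matrix by a multiple of the error of the Full Orthogonalization Method (FOM) for $M\bm x=\bm b$. They ask for a sharper dependence on the largest singular value and for an analysis of GMRES-type methods. For Hermitian matrices, Amsel et al.\ \cite{Amsel} prove a delayed form of \eqref{eq:question} for a class of rational functions. When $M$ is Hermitian positive definite with condition number $\kappa$, and $f(z)$ or $f(z)/z$ is a Stieltjes function, Schweitzer \cite{Schweitzer} proves \eqref{eq:question} with $C=1+\kappa^2$. Chen and Persson \cite{CP} reduce this to $\frac12(\kappa^{1/2}+\kappa^{-1/2})$ and use $f(z)=1/z$ to show that this value is optimal for the class. In the non-Hermitian setting, FOM has been compared with GMRES \cite{CM}, and a modified Arnoldi method is optimal for rational functions in a suitable norm \cite{CGW}. We know of no published bound of the form \eqref{eq:question} for the square root of a non-Hermitian matrix.

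In this work, we prove \eqref{eq:question} for the square root of every positive-definite matrix, with
\begin{equation}\label{eq:chi}
C=\chi(M):=\max_{\bm x\ne\bm 0}\frac{\|\bm x\|\,\|M\bm x\|}{|\bm x^*M\bm x|}.
\end{equation}
This is the reciprocal of Gustafson's total antieigenvalue \cite{Gustafson}, and it reduces to the constant of \cite{CP} in the Hermitian case. The result also covers the logarithm and all powers $z^\alpha$ with $-1<\alpha<k$. For each of these functions that is not a polynomial, the constant is sharp as $k\to\infty$.

The Hermitian proofs rest on the positivity of $\det(H_k+tI)$ for $t\geq0$, where $H_k$ is the projected matrix. For complex data, this determinant can wind many times around the origin as $t$ increases. The resulting cancellation is a real obstruction: we exhibit Stieltjes functions for which \eqref{eq:question} fails for every $C$. For powers, we remove the cancellation by choosing a path of integration that depends on the Ritz values. The error then becomes a \emph{positive} superposition of solutions of shifted linear systems, with complex shifts confined to a sector.

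Section~\ref{sec:arnoldi} fixes the notation and recalls the error formula. Section~\ref{sec:bound} contains the positive representation, the main theorem and its consequences. Section~\ref{sec:examples} establishes sharpness and treats general Stieltjes functions, and Section~\ref{sec:conclusion} concludes.

\section{Matrix powers and Arnoldi iterations}\label{sec:arnoldi}
Throughout, arithmetic is exact, $\|\cdot\|$ is the Euclidean or spectral norm, and $M$ is positive-definite. Its field of values $W(M)=\{\bm x^*M\bm x:\|\bm x\|=1\}$ omits the origin and lies in a closed sector
\[
S_\phi:=\{re^{i\vartheta}:r\ge0,\ |\vartheta|\le\phi\}\qquad\text{for some }0\le\phi<\pi/2 .
\]
For $\alpha>-1$ we use principal branches to define
\[
f_\alpha(z):=\begin{cases}z^\alpha,&\alpha\notin\mathbb Z,\\ z^\alpha\log z,&\alpha\in\mathbb Z,\end{cases}
\qquad
c_\alpha:=\begin{cases}\sin(\pi\alpha)/\pi,&\alpha\notin\mathbb Z,\\ (-1)^\alpha,&\alpha\in\mathbb Z.\end{cases}
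\]
Thus $f_{1/2}$ is the square root and $f_0$ is the logarithm. The jump of $f_\alpha$ across the negative axis at $-t$ is $2\pi i\,c_\alpha t^\alpha$. Collapsing the Cauchy integral for a divided difference onto this axis gives
\begin{equation}\label{eq:dd}
f_\alpha[z_0,\dots,z_m]=(-1)^{m+1}c_\alpha\int_0^\infty\frac{t^\alpha\,\dd t}{\prod_{j=0}^m(t+z_j)},
\qquad \re z_j>0,\quad -1<\alpha<m .
\end{equation}
The restrictions on $\alpha$ make the contributions of the small and large circles vanish.

Starting from $\bm q_1=\bm b/\|\bm b\|$, the Arnoldi process produces an orthonormal basis $Q_k=[\bm q_1,\dots,\bm q_k]$ of $\mathcal K_k(M,\bm b)=\operatorname{span}\{\bm b,\dots,M^{k-1}\bm b\}$, $k\geq1$, and the upper Hessenberg matrix $H_k=Q_k^*MQ_k$. They satisfy
\[
MQ_k=Q_kH_k+h_{k+1,k}\bm q_{k+1}\bm e_k^T .
\]
The approximation, its error, and the best error available in the space are
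\[
\Arn_k(f;M,\bm b):=Q_kf(H_k)Q_k^*\bm b,\qquad
\err_k:=f(M)\bm b-\Arn_k(f;M,\bm b),
\]
\[
d_k:=\min_{\bm x\in\mathcal K_k(M,\bm b)}\|f(M)\bm b-\bm x\| .
\]
The approximation is exact at a breakdown, so we assume that $\beta_k:=\|\bm b\|\prod_{j=1}^kh_{j+1,j}>0$.

The eigenvalues $\theta_1,\dots,\theta_k$ of $H_k$, the Ritz values, lie in $W(M)$. Put $\pi_k(z)=\prod_j(z-\theta_j)$. Then $\pi_k(M)\bm b=\beta_k\bm q_{k+1}$, and $\Arn_k(f;M,\bm b)=p(M)\bm b$, where $p$ is the Hermite interpolant of $f$ at the Ritz values \cite{Saad}. For $f$ analytic in the right half-plane, this gives the known formula \cite{EE}
\begin{equation}\label{eq:error}
\err_k=\beta_k\,g(M)\bm q_{k+1},\qquad g(z):=f[\theta_1,\dots,\theta_k,z].
\end{equation}
Since $\bm q_{k+1}$ is a unit vector orthogonal to $\mathcal K_k(M,\bm b)$, we also have
\begin{equation}\label{eq:test}
|\bm q_{k+1}^*\err_k|=|\bm q_{k+1}^*f(M)\bm b|\le d_k\le\|\err_k\| .
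\end{equation}

\section{Error bound}\label{sec:bound}
By \eqref{eq:test}, it suffices to show that a fixed fraction of $\err_k$ lies along $\bm q_{k+1}$. We first construct a representation of the error that makes this visible.

\subsection{Positive integral representation of the error}
Formulas \eqref{eq:dd} and \eqref{eq:error} express the error as an integral of resolvents against the complex weight
\begin{equation}\label{eq:w}
w(t):=\frac{t^\alpha}{\prod_{j=1}^k(t+\theta_j)} .
\end{equation}
The following lemma provides a path on which $w(t)\,\dd t$ has constant phase. Obtaining such paths as geodesics is a classical device in the theory of quadratic differentials \cite{Strebel}, and positivity results of a similar kind occur in the convolution theory of univalent functions \cite{Ruscheweyh}. The point here is that any sector $S_\phi$ containing the Ritz values is locally convex in the relevant metric.

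\begin{lemma}\label{lem:path}
Let $0\le\phi<\pi/2$, $\alpha>-1$ and $\theta_1,\dots,\theta_k\in S_\phi\setminus\{0\}$. There are a curve $\gamma\subset S_\phi$ from $0$ to $\infty$, smooth away from its ends, and a constant $\zeta_0$ with $|\zeta_0|=1$, such that
\[
w(t)\,\dd t=\zeta_0\,|w(t)|\,|\dd t|\qquad\text{along }\gamma .
\]
\end{lemma}

\begin{proof}
If $\phi=0$, take the positive axis. Assume $\phi>0$. The function $w$ is analytic and zero-free in the open right half-plane. Within $S_\phi$, the modulus $|w(t)|$ is comparable to $|t|^\alpha$ near $0$ and to $|t|^{\alpha-k}$ near $\infty$.

\emph{Step 1: a shortest path.} For $t,t'\in S_\phi$, let $\varrho(t,t')$ be the infimum of $\int|w|\,|\dd t|$ over curves joining $t$ and $t'$ inside $S_\phi$. Since $\alpha>-1$, the distance $\varrho(0,t)$ is comparable to $|t|^{\alpha+1}$ for small $t$. Hence $\varrho$ is a length metric that induces the usual topology on $S_\phi$. We use the standard fact that, in a length space whose closed balls are compact, any two points are joined by a shortest path \cite[Section~2.5]{BBI}.

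If $\alpha<k-1$, then $\infty$ is also at finite distance, and $S_\phi\cup\{\infty\}$ is a compact length space. Let $\gamma$ be a shortest path from $0$ to $\infty$, parametrized by length.

If $\alpha\ge k-1$, then $\varrho(0,t)\to\infty$ as $|t|\to\infty$, so closed balls in $S_\phi$ are compact. Take shortest paths from $0$ to the points $1,2,3,\dots$, parametrized by length. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly on $[0,\infty)$. Let $\gamma$ be the limit.

In both cases there is $L\in(0,\infty]$ such that $\gamma(0)=0$ and
\begin{equation}\label{eq:geodesic}
\varrho(\gamma(s),\gamma(s'))=|s-s'|,\qquad 0\le s,s'<L .
\end{equation}
Moreover, $\gamma(s)\in S_\phi\setminus\{0\}$ for $0<s<L$, and $|\gamma(s)|\to\infty$ as $s\to L$.

\emph{Step 2: local convexity.} Let $\Psi$ be a primitive of $w$ in the right half-plane, and fix $t_0\in S_\phi\setminus\{0\}$. Near $t_0$, the map $\Psi$ is conformal and turns weighted length into Euclidean length. We claim that $\Psi(U\cap S_\phi)$ is convex for some small neighborhood $U$ of $t_0$.

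For an interior point, take for $U$ the local preimage of a small disc. Otherwise $t_0$ lies on one of the edges $t=re^{\pm i\phi}$, $r>0$. The tangent to the image of this edge has direction $\arg w(re^{\pm i\phi})\pm\phi$, and
\[
\frac{\dd}{\dd r}\arg w(re^{\pm i\phi})
=-\sum_{j=1}^k\im\frac1{r+\theta_je^{\mp i\phi}}
=\sum_{j=1}^k\frac{\im(\theta_je^{\mp i\phi})}{|r+\theta_je^{\mp i\phi}|^2}.
\]
On the lower edge every term is nonnegative, because $0\le\arg(\theta_je^{i\phi})\le2\phi<\pi$. As $r$ increases, the image therefore bends weakly to the left, which is the side on which the image of the sector lies. On the upper edge every term is nonpositive, so the image bends weakly to the right, again toward the image of the sector. Thus, in suitable Cartesian coordinates near $\Psi(t_0)$, the image of the sector is the epigraph of a convex function. Its intersection with a small disc is convex, which proves the claim.

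\emph{Step 3: constant phase.} Let $t,t'\in S_\phi$ be sufficiently close to $t_0$. The segment from $\Psi(t)$ to $\Psi(t')$ pulls back to a curve in $S_\phi$. No curve in $U$ joining $t$ and $t'$ is shorter, and curves leaving $U$ are longer. Hence $\varrho(t,t')=|\Psi(t)-\Psi(t')|$.

By \eqref{eq:geodesic}, $\Psi\circ\gamma$ is then locally an isometry from an interval into the plane, and so it is locally affine. It follows that $\gamma$ is smooth on $(0,L)$ and that $w(\gamma(s))\gamma'(s)$ is locally constant, of modulus one. Since $(0,L)$ is connected, this function is a constant $\zeta_0$.
\end{proof}

We now move the error integral to this path.

\begin{theorem}\label{thm:rep}
Let $M$ be positive-definite with $W(M)\subset S_\phi$, $\phi<\pi/2$, and let $f=f_\alpha$ with $-1<\alpha<k$. Let $\gamma\subset S_\phi$ be the curve of Lemma~\ref{lem:path} for the Ritz values, and let $\dd\nu=|c_\alpha w(t)|\,|\dd t|$ on $\gamma$. There is a constant $\zeta$ with $|\zeta|=1$ such that
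\begin{align}
\err_k&=\zeta\beta_k\int(M+tI)^{-1}\bm q_{k+1}\,\dd\nu(t),\label{eq:rep}\\
g(s)&=\zeta\int\frac{\dd\nu(t)}{s+t},\qquad s>0,\label{eq:repscalar}
\end{align}
and both integrals converge absolutely. If $\alpha<k-1$, the total mass of $\nu$ is $|f[\theta_1,\dots,\theta_k]|$.
\end{theorem}

\begin{proof}
Let $F$ be a scalar- or vector-valued analytic function in the right half-plane, with $\|F(t)\|=O((1+|t|)^{-1})$ on $S_\phi$. Join a point of $\gamma$ of modulus $r$ to the positive axis by a circular arc. The integral of $wF$ over this arc is $O(r^{\alpha+1})$ as $r\to0$ and $O(r^{\alpha-k})$ as $r\to\infty$. Cauchy's theorem and Lemma~\ref{lem:path} therefore give, as an identity of improper integrals,
\begin{equation}\label{eq:deform}
\int_0^\infty w(t)F(t)\,\dd t=\zeta_0\int_\gamma F(t)\,|w(t)|\,|\dd t| .
\end{equation}
The function $F(t)=1/(1+t)$ satisfies $\re F\ge|F|\cos\phi$ on $S_\phi$. This choice shows that $\int(1+|t|)^{-1}\dd\nu<\infty$, so the right-hand side of \eqref{eq:deform} always converges absolutely.

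Now take $F(t)=(M+tI)^{-1}\bm q_{k+1}$ and $F(t)=1/(s+t)$, and use \eqref{eq:dd} and \eqref{eq:error}. This yields \eqref{eq:rep} and \eqref{eq:repscalar} with $\zeta=(-1)^{k+1}\zeta_0c_\alpha/|c_\alpha|$. If $\alpha<k-1$, the same deformation is valid for $F=1$, and \eqref{eq:dd} with $m=k-1$ gives the total mass.
\end{proof}

\subsection{Matrix square root and other powers}
We next estimate the integrand of \eqref{eq:rep}. Put
\[
\rho(M):=\min_{c\in\mathbb C}\|I-cM\| .
\]
The minimax theorem of Asplund and Pt\'ak \cite{AP} states that, for operators $A$ and $B$ on a Hilbert space,
$\inf_c\|A-cB\|=\sup_{\|\bm x\|=1}\inf_c\|A\bm x-cB\bm x\|$. With $A=I$ and $B=M$, it gives
\begin{equation}\label{eq:minimax}
\rho(M)^2=1-\chi(M)^{-2}.
\end{equation}

\begin{lemma}\label{lem:angle}
Let $M$ be positive-definite, $\chi=\chi(M)$ and $\psi=\arccos(1/\chi)$. There is $\omega$ with $|\omega|=1$ such that $A=\omega M$ is positive-definite, $W(A)\subset S_\psi$, and
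\begin{equation}\label{eq:angle}
\|(A+tI)^{-1}\bm q\|\le\chi\,\re\big(\bm q^*(A+tI)^{-1}\bm q\big)
\qquad\text{for all }t\in S_\psi,\ \|\bm q\|=1 .
\end{equation}
If $M$ is real or Hermitian, one may take $\omega=1$.
\end{lemma}

\begin{proof}
Let $c$ attain $\rho(M)$. Then $c\ne0$, because $\rho(M)<1$. Expanding $\|\bm x-cM\bm x\|^2\le\rho(M)^2\|\bm x\|^2$ and using \eqref{eq:minimax}, we find
\[
2\re(c\,\bm x^*M\bm x)\ge\chi^{-2}\|\bm x\|^2+|c|^2\|M\bm x\|^2\ge2\chi^{-1}|c|\,\|\bm x\|\,\|M\bm x\| .
\]
With $\omega=c/|c|$, this reads $\re(\bm x^*A\bm x)\ge\chi^{-1}\|\bm x\|\|A\bm x\|$. In particular, $A$ is positive-definite and $W(A)\subset S_\psi$.

Let $t\in S_\psi$, so that $\re t\ge|t|/\chi$, and set $\bm x=(A+tI)^{-1}\bm q$. Then
\[
\re(\bm q^*\bm x)=\re(\bm x^*A\bm x)+\re(t)\|\bm x\|^2
\ge\chi^{-1}\|\bm x\|\big(\|A\bm x\|+|t|\|\bm x\|\big)\ge\chi^{-1}\|\bm x\|\,\|\bm q\| ,
\]
which is \eqref{eq:angle}.

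If $M$ is real or Hermitian, then $\|I-\bar cM\|=\|I-cM\|$. By convexity, $c$ may then be chosen real, and the first display forces $c>0$.
\end{proof}

This leads to the main result.

\begin{theorem}\label{thm:main}
Let $M\in\mathbb C^{n\times n}$ be positive-definite, $\bm b\in\mathbb C^n\setminus\{\bm0\}$, and $f=f_\alpha$ with $-1<\alpha<k$. Then
\begin{equation}\label{eq:main}
|\bm q_{k+1}^*f(M)\bm b|\le d_k\le\|\err_k\|\le\chi(M)\,|\bm q_{k+1}^*f(M)\bm b| .
\end{equation}
In particular, for every $k\ge1$,
\[
\big\|M^{1/2}\bm b-\Arn_k(z^{1/2};M,\bm b)\big\|\le\chi(M)\min_{\bm x\in\mathcal K_k(M,\bm b)}\big\|M^{1/2}\bm b-\bm x\big\| ,
\]
and the same holds for $M^{-1/2}\bm b$ and $\log(M)\bm b$.
\end{theorem}

\begin{proof}
In view of \eqref{eq:test}, only the last inequality in \eqref{eq:main} needs proof.

We first replace $M$ by the matrix $\omega M$ of Lemma~\ref{lem:angle}. This preserves $\chi$ and the Krylov spaces. On a connected neighborhood of $W(M)$, both $z$ and $\omega z$ lie in the right half-plane, so $\log(\omega z)-\log z$ is an imaginary constant. Hence $f_\alpha(\omega z)$ is a unimodular multiple of $f_\alpha(z)$, plus a multiple of $z^\alpha$ when $\alpha$ is an integer. That extra term has degree less than $k$ and is reproduced exactly in $\mathcal K_k(M,\bm b)$. All quantities in \eqref{eq:main} are therefore unchanged, and we may assume $\omega=1$.

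Apply Theorem~\ref{thm:rep} with $\phi=\psi$, and write $\bm x_t=(M+tI)^{-1}\bm q_{k+1}$. The measure $\nu$ is positive and supported in $S_\psi$, so \eqref{eq:angle} gives
\begin{equation}\label{eq:chain}
\|\err_k\|\le\beta_k\int\|\bm x_t\|\,\dd\nu(t)
\le\chi\beta_k\re\int\bm q_{k+1}^*\bm x_t\,\dd\nu(t)
\le\chi\,|\bm q_{k+1}^*\err_k| .
\end{equation}
Together with \eqref{eq:test}, this completes the proof.
\end{proof}

The last inequality in \eqref{eq:main} is stronger than \eqref{eq:question}, and it rules out stagnation.

\begin{corollary}\label{cor:step}
Under the assumptions of Theorem~\ref{thm:main}, $d_{k+1}\le\rho(M)\,d_k$. Consequently, $\|\err_{k+j}\|\le\chi(M)\rho(M)^jd_k$ for all $j\ge0$.
\end{corollary}

\begin{proof}
By the Pythagorean theorem and \eqref{eq:main},
\[
d_{k+1}^2=d_k^2-|\bm q_{k+1}^*f(M)\bm b|^2\le(1-\chi^{-2})\,d_k^2 .
\]
Now use \eqref{eq:minimax}, iterate, and apply Theorem~\ref{thm:main} at step $k+j$.
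\end{proof}

\begin{remark}\label{rem:size}
For Hermitian $M$ we have $\rho=(\kappa-1)/(\kappa+1)$, so $\chi=\frac12(\kappa^{1/2}+\kappa^{-1/2})$. In general, suppose that
\begin{equation}\label{eq:box}
W(M)\subset\{z\in S_\phi:\mu_-\le\re z\le\mu_+\},\qquad \mu_->0,\quad\phi<\pi/2 .
\end{equation}
For $t\in S_\phi$, write $M+tI=P^{1/2}(I+iK)P^{1/2}$, where $P$ is the Hermitian part of $M+tI$. Then $K$ is Hermitian and $\|K\|\le\tan\phi$. The Hermitian part of $(M+tI)^{-1}$ is $P^{-1/2}(I+K^2)^{-1}P^{-1/2}$, whence
\begin{equation}\label{eq:inverse}
\re\big(\bm y^*(M+tI)^{-1}\bm y\big)\ge\frac{\cos^2\phi}{\mu_++\re t}\,\|\bm y\|^2 .
\end{equation}
Take $t=0$ and $\bm y=M\bm x$, and multiply by $\re(\bm x^*M\bm x)\ge\mu_-\|\bm x\|^2$. This gives
\[
\chi(M)\le\sec\phi\,\sqrt{\mu_+/\mu_-}\,.
\]
For a fixed sector, the constant thus grows at most like the square root of the condition number of the Hermitian part. The conditioning of the eigenvectors plays no role.
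\end{remark}

\begin{remark}
A data-sparse approximation $\widetilde M$ of a Hermitian positive definite $M$, of the kind considered in \cite{AHPX}, need not be Hermitian. Suppose that $\|\widetilde M-M\|\le\delta<\lambda_{\min}(M)$. The choice $c=2/(\lambda_{\min}+\lambda_{\max})$ and \eqref{eq:minimax} give $\chi(\widetilde M)\le\frac12(\tilde\kappa^{1/2}+\tilde\kappa^{-1/2})$, where $\tilde\kappa=(\lambda_{\max}+\delta)/(\lambda_{\min}-\delta)$. The Hermitian guarantee for $\widetilde M^{1/2}\bm b$ therefore survives the loss of symmetry, with $\tilde\kappa$ in place of $\kappa$.
\end{remark}

\subsection{Two-sided estimates}
For $s>0$, define
\[
\eta_k(s):=\|\bm b\|\left|\bm e_{k+1}^Tf\!\left(\begin{bmatrix}H_k&\bm0\\h_{k+1,k}\bm e_k^T&s\end{bmatrix}\right)\bm e_1\right| .
\]
Quantities of this form serve as error indicators in \cite{AEEG}, and the related estimate $\|\bm b\|h_{k+1,k}|\bm e_k^Tf(H_k)\bm e_1|$ goes back to \cite{Saad}. With complex Ritz values, one might expect them to be accidentally small. The positive representation excludes this and turns them into rigorous bounds.

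\begin{theorem}\label{thm:post}
Let $M$ satisfy \eqref{eq:box}, and let $f=f_\alpha$ with $-1<\alpha<k$. Then
\begin{equation}\label{eq:post}
\cos^2\!\phi\;\eta_k(\mu_+)\le d_k\le\|\err_k\|\le\sec^2\!\phi\;\eta_k(\mu_-).
\end{equation}
If $\alpha<k-1$, then also
\begin{equation}\label{eq:genres}
\|\err_k\|\le\frac{\|\bm b\|\,h_{k+1,k}\,|\bm e_k^Tf(H_k)\bm e_1|}{\mu_-}.
\end{equation}
\end{theorem}

\begin{proof}
For an upper Hessenberg matrix $H$, the lower left entry of $f(H)$ is the product of the subdiagonal entries times the divided difference of $f$ at the eigenvalues of $H$. Indeed, only the leading term of the interpolating polynomial contributes to that entry. Thus $\eta_k(s)=\beta_k|g(s)|$, and the numerator in \eqref{eq:genres} equals $\beta_k|f[\theta_1,\dots,\theta_k]|$.

Apply Theorem~\ref{thm:rep} in the sector $S_\phi$, and let $\bm x_t=(M+tI)^{-1}\bm q_{k+1}$. Since $\mu_-+t\in S_\phi$,
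\[
\|\bm x_t\|\le\frac1{\mu_-+\re t}\le\min\left\{\frac1{\mu_-},\ \sec^2\!\phi\,\re\frac1{\mu_-+t}\right\}.
\]
Integrating against $\beta_k\nu$ proves \eqref{eq:genres} and, by \eqref{eq:repscalar}, the upper bound in \eqref{eq:post}. For the lower bound, \eqref{eq:test}, \eqref{eq:rep} and \eqref{eq:inverse} give
\[
d_k\ge\beta_k\re\int\bm q_{k+1}^*\bm x_t\,\dd\nu
\ge\beta_k\cos^2\!\phi\int\frac{\dd\nu(t)}{|\mu_++t|}
\ge\beta_k\cos^2\!\phi\;|g(\mu_+)| .\qedhere
\]
\end{proof}

Next, let $\bm\xi_k=M^{-1}\bm b-\Arn_k(z^{-1};M,\bm b)$ be the FOM error. For the square root, \cite[Theorem~2]{AHPX} states that
\begin{equation}\label{eq:AHPX}
\|\err_k\|\le\frac{\|\bm\xi_k\|}{\pi}\int_0^\infty x^{1/2}\prod_{j=1}^k\left|\frac{\theta_j}{\theta_j+x}\right|\dd x .
\end{equation}
We prove a converse that applies to every vector in the Krylov space.

\begin{theorem}\label{thm:fom}
Let $M$ be positive-definite, $f(z)=z^{1/2}$ and $k\ge2$. Order the Ritz values so that $\re\theta_1^{-1}\ge\dots\ge\re\theta_k^{-1}$, and set
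\[
\tau_k:=\|M^{-1}\|+\sum_{j=1}^k|\theta_j|^{-1},\qquad
\tilde\tau_k:=\sum_{j=2}^k\re\theta_j^{-1}.
\]
Then
\[
\frac{\|\bm\xi_k\|}{2\sqrt\pi\,\chi(M)\,\tau_k^{3/2}}\le d_k\le\|\err_k\|\le\frac{\sqrt2\,\|\bm\xi_k\|}{\tilde\tau_k^{3/2}} .
\]
\end{theorem}

\begin{proof}
The lower bound is unchanged when $M$ is replaced by $\omega M$, so we may use \eqref{eq:chain}. Formula \eqref{eq:error} for $1/z$ gives $\beta_k\|M^{-1}\bm q_{k+1}\|=\|\bm\xi_k\|\prod_j|\theta_j|$. Since $M^{-1}\bm q_{k+1}=(I+tM^{-1})\bm x_t$, it follows that
\[
\beta_k\|\bm x_t\|\,|w(t)|
\ge\frac{\|\bm\xi_k\|\,|t|^{1/2}}{(1+|t|\|M^{-1}\|)\prod_j(1+|t|/|\theta_j|)}
\ge\|\bm\xi_k\|\,|t|^{1/2}e^{-\tau_k|t|}.
\]
Along $\gamma$, the modulus $|t|$ runs from $0$ to $\infty$, and $|\dd t|\ge\big|\dd|t|\big|$. Hence \eqref{eq:chain} and \eqref{eq:test} yield
\[
\chi\,d_k\ge\beta_k\int\|\bm x_t\|\,\dd\nu
\ge\frac{\|\bm\xi_k\|}{\pi}\int_0^\infty x^{1/2}e^{-\tau_kx}\,\dd x
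=\frac{\|\bm\xi_k\|}{2\sqrt\pi\,\tau_k^{3/2}} .
\]

For the upper bound, return to the original $M$ and put $a_j=\re\theta_j^{-1}$. By the ordering, the sum of the $a_j$ over the even indices and the sum over the odd indices are each at least $\tilde\tau_k/2$. Therefore
\[
\prod_j|1+x/\theta_j|\ge\prod_j(1+a_jx)\ge(1+\tilde\tau_kx/2)^2 .
\]
Insert this in \eqref{eq:AHPX} and use $\int_0^\infty x^{1/2}(1+ax)^{-2}\dd x=\frac\pi2a^{-3/2}$.
\end{proof}

\begin{remark}
Both sums are governed by reciprocals of Ritz values, and the upper bound no longer contains $\sigma_{\max}(M)$. Under \eqref{eq:box}, we have $\tau_k\le(k+1)/\mu_-$ and $\tilde\tau_k\ge(k-1)\cos^2\!\phi/\mu_+$. For every $\bm b$ and $k\ge2$, the best Krylov error for $M^{1/2}\bm b$ is thus bounded above and below by multiples of $k^{-3/2}\|\bm\xi_k\|$, with constants depending only on $\mu_\pm$ and $\phi$.
\end{remark}

\subsection{Analysis for GMRES-type and extended Krylov methods}
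Because Theorem~\ref{thm:main} allows exponents up to $k$, it also covers two other methods for the square root.

The harmonic Arnoldi approximation \cite{FGS2} is $\widetilde{\bm x}_k=\tilde p(M)\bm b$. Here $\tilde p$, of degree less than $k$, interpolates $f$ at the harmonic Ritz values, which are the eigenvalues of $\widetilde H_k=H_k^{-*}(MQ_k)^*MQ_k$. For $f(z)=1/z$, this is GMRES.

The extended Krylov approximation \cite{DK} is $\widehat{\bm x}=Vf(V^*MV)V^*\bm b$, where the columns of $V$ form an orthonormal basis of $\mathcal E=\operatorname{span}\{M^{-m}\bm b,\dots,M^{l-1}\bm b\}$, with $m\ge0$ and $l\ge1$.

\begin{corollary}\label{cor:variants}
Let $M$ be positive-definite and $f=f_\alpha$.
\begin{enumerate}
\item[(i)] If $-1<\alpha<k$, then
\[
\|M(f(M)\bm b-\widetilde{\bm x}_k)\|\le\chi(M)\min_{\bm x\in\mathcal K_k(M,\bm b)}\|M(f(M)\bm b-\bm x)\| .
\]
Hence $\|f(M)\bm b-\widetilde{\bm x}_k\|\le\|M\|\|M^{-1}\|\chi(M)\,d_k$.
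\item[(ii)] If $-1<\alpha<l$, then
$\|f(M)\bm b-\widehat{\bm x}\|\le\chi(M)\min_{\bm x\in\mathcal E}\|f(M)\bm b-\bm x\|$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The matrix $M^{-1}$ is positive-definite, $\chi(M^{-1})=\chi(M)$, and
\[
\mathcal K_k(M^{-1},M^k\bm b)=M\mathcal K_k(M,\bm b).
\]
In the basis $MQ_k$, the compression of $M^{-1}$ to this space is $\widetilde H_k^{-1}$. Put $F(z)=z^{k-1}f(1/z)$, so that $F=\pm f_{k-1-\alpha}$. The polynomial $z^{k-1}\tilde p(1/z)$ has degree less than $k$ and interpolates $F$ at the eigenvalues of $\widetilde H_k^{-1}$. Therefore
\[
\Arn_k(F;M^{-1},M^k\bm b)=M\widetilde{\bm x}_k,\qquad F(M^{-1})M^k\bm b=Mf(M)\bm b .
\]
Since $-1<k-1-\alpha<k$, Theorem~\ref{thm:main} applies.

(ii) Put $k=m+l$ and $\bm v=M^{-m}\bm b$, so that $\mathcal E=\mathcal K_k(M,\bm v)$. As $m<k$, we have $V^*\bm b=(V^*MV)^mV^*\bm v$. Thus $\widehat{\bm x}=\Arn_k(f_{\alpha+m};M,\bm v)$, while $f(M)\bm b=f_{\alpha+m}(M)\bm v$. Since $-1<\alpha+m<k$, Theorem~\ref{thm:main} applies again.
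\end{proof}

\section{Examples and discussion}\label{sec:examples}
We now test the limits of Theorem~\ref{thm:main} by exact constructions, first for the constant and then for the class of functions.

\subsection{Sharpness of the constant}
Any positive-definite matrix becomes nearly extremal once one of its eigenvalues is repeated often enough and a small perturbation is added.

\begin{theorem}\label{thm:sharp}
Let $M_0$ be positive-definite, let $\lambda$ be an eigenvalue of $M_0$, and let $f=f_\alpha$ with $\alpha>-1$. Let $0<\epsilon<1$. For every sufficiently large $k$, there are a vector $\bm b$ and a positive-definite matrix $M$ of order $k+1$, within distance $\epsilon$ of a matrix unitarily similar to $\lambda I\oplus M_0$, such that
\[
|\chi(M)-\chi(M_0)|<\epsilon\qquad\text{and}\qquad\|\err_k\|\ge(\chi(M_0)-\epsilon)\,d_k>0 .
\]
If $M_0$ is Hermitian, $M$ can be taken Hermitian.
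\end{theorem}

\begin{proof}
Let $M_0$ have order $n_0$, let $\bm x$ attain the maximum in \eqref{eq:chi} for $M_0$, and put $\bm u=M_0\bm x/\|M_0\bm x\|$. Reduce $M_0^*$ unitarily to upper Hessenberg form with first basis vector $\bm u$, and then reverse the basis. We may thus assume that $M_0$ is upper Hessenberg and that $\bm u$ is the last coordinate vector. Let $\theta_1',\dots,\theta_{n_0-1}'$ be the eigenvalues of the leading principal submatrix of order $n_0-1$.

Set $m=k+1-n_0$, $\bm b=\bm e_1$ and
\[
M(\delta)=(\lambda I_m\oplus M_0)+\delta T,
\]
where $T$ has ones on the first sub- and superdiagonal and zeros elsewhere. Since $|1-c\lambda|\le\|I-cM_0\|$ for all $c$, identity \eqref{eq:minimax} gives $\chi(M(0))=\chi(M_0)$. By continuity, $\chi(M(\delta))\to\chi(M_0)$ as $\delta\to0$.

For small $\delta>0$, the matrix $M(\delta)$ is positive-definite and upper Hessenberg with nonzero subdiagonal. Its Krylov space is therefore $\operatorname{span}\{\bm e_1,\dots,\bm e_k\}$, and $d_k=|\bm e_{k+1}^T\err_k|$. By \eqref{eq:error}, $\err_k$ is a nonzero multiple of $g(M(\delta))\bm e_{k+1}$. As $\delta\to0$, this vector tends to $\bm0\oplus\bm y_m$, where
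\[
\bm y_m=g_m(M_0)\bm u,\qquad
g_m(z)=f[\underbrace{\lambda,\dots,\lambda}_{m},\theta_1',\dots,\theta_{n_0-1}',z].
\]

Rotate the path in \eqref{eq:dd} to the ray $t=\lambda s$, $s>0$. For $m>\alpha+1$, this shows that $\bm y_m$ is a nonzero multiple of
\[
\frac{\int_0^\infty s^\alpha(1+s)^{-m}\,\bm v(s)\,\dd s}{\int_0^\infty s^\alpha(1+s)^{-m}\,\dd s},
\qquad
\bm v(s)=\frac{(M_0+\lambda sI)^{-1}\bm u}{\prod_j(\theta_j'+\lambda s)} .
\]
The function $\bm v$ is bounded and continuous on $[0,\infty)$, and the normalized weights concentrate at $s=0$ as $m\to\infty$. The quotient hence tends to $\bm v(0)$, which is a nonzero multiple of $\bm x$. Consequently,
\[
\frac{\|\bm y_m\|}{|\bm u^*\bm y_m|}\longrightarrow\frac{\|\bm x\|}{|\bm u^*\bm x|}=\chi(M_0).
\]
Taking $m$ large and then $\delta$ small proves the theorem.
\end{proof}

In particular, the Euclidean constant of \cite{CP}, shown there to be optimal by means of $1/z$, is optimal for the square root itself among constants independent of $k$.

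\subsection{General Stieltjes functions}
A Stieltjes function has the form $\int_0^\infty(z+t)^{-1}\dd\sigma(t)$, where $\sigma$ is a positive measure with $\int(1+t)^{-1}\dd\sigma<\infty$. For this class, real and complex problems behave differently.

\begin{theorem}\label{thm:stieltjes}
\begin{enumerate}
\item[(i)] Let $M$ be real and positive-definite, let $\bm b$ be real, and let $f(z)$ or $f(z)/z$ be a Stieltjes function. Then \eqref{eq:main} holds for every $k\ge1$.
\item[(ii)] For every $0<\epsilon<1$, there are $a>0$, a step $k$, a complex diagonal matrix $M$ with $\|M-I\|<\epsilon$, and a vector $\bm b$, such that the Stieltjes function $f(z)=1/z+a/(z+1)$ has $d_k=0$ and $\err_k\ne\bm0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The Ritz values lie in the right half-plane and are closed under conjugation. Hence $\prod_j(t+\theta_j)>0$ for $t\ge0$. Taking divided differences of $1/(z+t)$, or of $z/(z+t)=1-t/(z+t)$, gives \eqref{eq:rep} with $\zeta=\pm1$ and
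\[
\dd\nu=\frac{\dd\sigma(t)}{\prod_j(t+\theta_j)}\qquad\text{or}\qquad
\dd\nu=\frac{t\,\dd\sigma(t)}{\prod_j(t+\theta_j)}
\]
on $[0,\infty)$, as in \cite{FGS1,CP}. Lemma~\ref{lem:angle} holds with $\omega=1$, so \eqref{eq:chain} applies unchanged.

(ii) Define $\lambda_0,\dots,\lambda_k$ by $1+1/\lambda_j=r_je^{i\pi/(k+1)}$, where the $r_j$ are distinct real numbers. For large $k$ and $r_j$ close to $2$, all $|\lambda_j-1|$ are less than $\epsilon$. Put $a=\prod_jr_j$, $M=\operatorname{diag}(\lambda_j)$ and $\bm b=(1,\dots,1)^T$. Then
\[
f[\lambda_0,\dots,\lambda_k]=\frac{(-1)^k}{\prod_j(\lambda_j+1)}\Big(\prod_j(1+1/\lambda_j)+a\Big)=0 .
\]
The interpolant $p$ of $f$ at the $\lambda_j$ therefore has degree less than $k$, and $d_k=0$.

Suppose that $\err_k=\bm0$. Then $p$ agrees at $k+1$ points with the interpolant of $f$ at the Ritz values, so the two polynomials coincide. Hence $\pi_k$ divides $z(z+1)(f-p)$. The latter is a nonzero polynomial of degree at most $k+1$ that vanishes at every $\lambda_j$. It follows that $\pi_k=\prod_{j\ne l}(z-\lambda_j)$ for some $l$, and so $\bm b^*\pi_k(M)\bm b=\pi_k(\lambda_l)\ne0$. This contradicts $\pi_k(M)\bm b=\beta_k\bm q_{k+1}\perp\bm b$.
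\end{proof}

Theorem~\ref{thm:main} thus cannot be deduced from the positivity of the representing measure alone. Its proof uses the fact that the density $t^\alpha$ continues analytically into the sector, without zeros and with constant argument on each edge.

\section{Concluding remarks}\label{sec:conclusion}
For every positive-definite matrix, Hermitian or not, the Arnoldi approximation of $M^{1/2}\bm b$ is within the factor $\chi(M)$ of the best vector in its Krylov space. No smaller function of $\chi(M)$ works for all numbers of steps. The underlying positive representation also gives rigorous stopping criteria and shows that the comparison with FOM in \cite{AHPX} can be reversed. Through higher powers, it covers the harmonic and extended Arnoldi methods as well.

Our results assume exact arithmetic and do not cover exponents $\alpha<-1$. It remains to determine the best constant at a fixed step $k$, and to find out how much of the guarantee persists in floating-point arithmetic.

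\end{document}
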